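# The Price of Covariate Adjustment under Kaplan–Meier Weights: A Sharp 8/9 Bound for Null Contrasts with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gene expression studies of survival are commonly adjusted for all available risk factors. Without censoring, adding a prognostic covariate unrelated to the genes cannot make least squares asymptotically less precise. We ask whether this remains true for Kaplan–Meier weighted least squares in the partially linear accelerated failure time model. We assume independent censoring, independent errors, correctly specified adjustments and a weighted moment condition, but no bound on the weights. Adjustment can then be harmful, but for null contrasts, such as the coefficient of an inactive gene independent of the others, its relative efficiency is at least 8/9. The constant is sharp. We characterize the error distributions under which null contrasts never lose, and they include the normal, logistic and extreme value laws. For Gaussian genes independent of the covariates, the worst-case efficiency of a coefficient is 8/9 if the coefficient is zero, and 0 otherwise. We also find the exact threshold for screening one weak gene among $p=e^{o(n)}$ independent Gaussian genes. Adjustment raises the required sample size by at most one eighth.

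**Key words and phrases:** Accelerated failure time model; Asymptotic relative efficiency; Covariate adjustment; Independence screening; Kaplan–Meier weights.

## 1 Introduction

Studies that relate gene expression to a failure time usually record clinical covariates as well. Xia et al. [2016] proposed to carry these covariates through both stages of the analysis, screening and model fitting. They represent the covariates by splines in an accelerated failure time (AFT) model, which is fitted by the Kaplan–Meier weighted least squares of Stute [1993, 1996]. They favor generous adjustment, on the grounds that it yields more accurate gene coefficients.

A covariate associated with both the genes and survival must be included to avoid bias. A covariate that predicts survival only is included for precision, and in ordinary least squares this never backfires asymptotically. Kaplan–Meier weights, however, depend on the response, and weighting by the response makes its independent causes dependent [Berkson, 1946]. Among the heavily weighted subjects a covariate effect may tend to cancel the error, so that removing it adds noise. Can a correct adjustment make Stute's estimator worse, and by how much?

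Related questions have been studied for other estimators. Henckel et al. [2022] and Rotnitzky and Smucler [2020] showed that outcome predictors never hurt in linear causal models and in nonparametric estimation of average effects. Losses can occur in logistic regression [Robinson and Jewell, 1991], in misspecified analysis of covariance [Freedman, 2008] and for other causal estimands [Okubo, 2026]. With censored data, Karrison and Kocherginsky [2018] raised the question for restricted mean survival times. Díaz et al. [2019] and Ye et al. [2024] guaranteed that adjustment does no harm by constructing new estimators and tests. The closest work is that of Blanche et al. [2023] and Overgaard [2025], who compared ways of using Kaplan–Meier weights in a fixed regression model and found that the ranking depends on the censoring distribution. We know of no bound, uniform in the censoring distribution, on the loss from adding covariates to the weighted regression. The classical Wielandt inequality gives a bound in terms of the largest weight, but it tends to zero as that weight grows.

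Our main result is such a uniform bound. With independent errors and correct adjustment, the relative efficiency for a null contrast, defined in Section 3, is at least 8/9. This is a distribution-free guarantee of the kind that Hodges and Lehmann [1956] gave for the Wilcoxon test. It rests on a new inequality: reweighting two independent centered variables by a monotone function of their sum cannot push their uncentered correlation below $-1/3$. We also determine which error laws exclude any loss and, for genes independent of the covariates, which contrasts admit a positive bound. For independent Gaussian genes we show that the same constant governs ultra-high dimensional screening.

Section 2 describes the procedures being compared, and Section 3 states the results. Section 4 gives exact examples, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2 Full and reduced adjustment

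Let the log failure time follow

$$T=\mathbf X^\top\boldsymbol\beta+g(\mathbf U)+\varepsilon, \tag{1}$$

where $\mathbf X$ holds $p$ gene expressions and $\mathbf U$ the clinical covariates. We observe $n$ independent copies of $(Y,\delta,\mathbf X,\mathbf U)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Let $\hat S_n$ be the Kaplan–Meier estimator of $\bar F(t)=P(T>t)$ and let $N_n(t)=\#\{i:Y_i\ge t\}$. The Kaplan–Meier weights are

$$w_i=\delta_i\hat S_n(Y_i-)/N_n(Y_i).$$

A subvector $\mathbf V$ of $\mathbf U$, possibly empty, contains the actual confounders: given $\mathbf V$, the variables $\mathbf X$, $\mathbf U$ and $\varepsilon$ are independent. The *full* adjustment ($k=1$) uses a linear space $\mathcal G_{1n}$ of functions of $\mathbf U$, such as additive splines. The *reduced* adjustment ($k=0$) uses a space $\mathcal G_{0n}$ of functions of $\mathbf V$, and fits only an intercept when $\mathbf V$ is empty. Put

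$$h(\mathbf V)=E\{g(\mathbf U)\mid\mathbf V\},\qquad Z=g(\mathbf U)-h(\mathbf V).$$

The population residuals of the two analyses are $R_1=\varepsilon$ and $R_0=\varepsilon+Z$.

### 2.1 Variable screening

Following Xia et al. [2016], let $\hat f$ minimize $\sum_iw_i\{Y_i-f(\mathbf U_i)\}^2$ over $\mathcal G_{kn}$, and set $Y_i^*=Y_i-\hat f(\mathbf U_i)$. The genes are ranked by the absolute value of

$$\hat\beta_j^*=\sum_iw_iX_{ij}Y_i^*\Big/\sum_iw_iX_{ij}^2, \tag{2}$$

and the first $\lfloor n/\log n\rfloor$ are kept.

### 2.2 Estimation

For a fixed set of genes, let $\hat{\boldsymbol\beta}^{(k)}$ be obtained by minimizing

$$\sum_iw_i\{Y_i-\mathbf X_i^\top\mathbf b-f(\mathbf U_i)\}^2,\qquad \mathbf b\in\mathbb R^p,\ f\in\mathcal G_{kn}. \tag{3}$$

On the true submodel, this is the oracle estimator that a SCAD fit aims to reproduce. We study (3) itself and do not analyze the penalized selection step.

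## 3 Asymptotic results

Let $\tau$ be the upper endpoint of the distribution of $T$, and define

$$a(t)=1/P(C\ge t),\qquad \pi=P(C<\tau).$$

The limiting weight $a(T)$ lies between $1$ and $1/(1-\pi)$. We allow $\pi=1$, the case of unbounded weights. For a function $\psi$ of $(\mathbf X,\mathbf U,T)$, put

$$\sigma^2(\psi)=\operatorname{Var}(\psi)+\int_{t<\tau}\bar F(t)\operatorname{Var}(\psi\mid T>t)\,da(t). \tag{4}$$

Write $\mathbf m=E(\mathbf X\mid\mathbf V)$, $\boldsymbol\xi=\mathbf X-\mathbf m$ and $\mathbf H=E(\boldsymbol\xi\boldsymbol\xi^\top)$. For $\mathbf c\ne\mathbf 0$ let $\zeta=\mathbf c^\top\mathbf H^{-1}\boldsymbol\xi$ and

$$e(\mathbf c)=\sigma^2(\zeta R_0)/\sigma^2(\zeta R_1).$$

We call $\mathbf c$ a *null contrast* if $E(\zeta\mid\mathbf V,\mathbf X^\top\boldsymbol\beta)=0$. Since $E(\zeta\,\boldsymbol\xi^\top\boldsymbol\beta)=\mathbf c^\top\boldsymbol\beta$, this implies $\mathbf c^\top\boldsymbol\beta=0$. There are three main cases.

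- If $\boldsymbol\beta=\mathbf 0$, every contrast is null.
- If $\beta_j=0$ and $X_j$ is independent of the other genes given $\mathbf V$, the $j$th coordinate is null.
- If $\boldsymbol\xi$ is Gaussian and independent of $\mathbf V$, every $\mathbf c$ orthogonal to $\boldsymbol\beta$ is null. By the delta method, this also covers all ratios $\beta_j/\beta_l$ with $\beta_l\neq0$.

In Theorems 1–3, $p$ is fixed.

**Theorem 1.** *Assume (C1)–(C5) in the Appendix.*

*a. For $k=0,1$, $\sqrt n\,\mathbf c^\top(\hat{\boldsymbol\beta}^{(k)}-\boldsymbol\beta)\to N(0,\sigma^2(\zeta R_k))$ in distribution.*

*b. For every null contrast,*

$$e(\mathbf c)\ \ge\ 1-\Big(\frac{\pi}{4-\pi}\Big)^2\ \ge\ \frac89. \tag{5}$$

*c. Let $\mathbf V$ be empty, and fix the law of $\mathbf X$, $\boldsymbol\beta$, $\mathbf c$ and $\pi<1$. There are models with one binary covariate and a symmetric error in which $e(\mathbf c)$ is arbitrarily close to $1-\{\pi/(4-\pi)\}^2$. Thus neither bound in (5) can be improved.*

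Part a identifies $e(\mathbf c)$ as the efficiency of full adjustment relative to reduced adjustment. It is a sieve version of Stute's theorem, and the form (4) of the variance is known; see Corollary 1 of Overgaard [2025]. By part b, adjustment inflates the variance of a null contrast by at most 12.5%. The bound does not depend on the number of covariates added, so losses do not compound.

The next result says exactly when there is no loss.

**Theorem 2.** *Fix a continuous error distribution with mean zero and finite variance. Consider all models satisfying (C1)–(C5) in which $\varepsilon$ has this distribution and is independent of $(\mathbf X,\mathbf U)$.*

*a. We have $e(\mathbf c)\ge1$ for all these models and all null contrasts if and only if*

$$\Psi(s,t):=(t-s)P(\varepsilon>t)+2E\{\varepsilon I(s<\varepsilon\le t)\}\ge0\quad\text{for all }s<t. \tag{6}$$

*b. Condition (6) holds for every symmetric unimodal density and for the centered extreme value law of a log Weibull variable. It fails for the centered exponential law.*

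Adjustment therefore never harms a null contrast in the log-normal, log-logistic and Weibull models. These include both error laws simulated by Xia et al. [2016]. The exponential law shows that log-concavity is not enough.

We now turn to general contrasts. Let $\mathbf V$ be empty, write $L=\mathbf X^\top\boldsymbol\beta$, and define, with $0/0=0$,

$$\kappa=\sup_t\frac{[E\{\zeta I(L>t)\}]^2}{E\{\zeta^2I(L>t)\}\,P(L>t)}\in[0,1].$$

A contrast is null exactly when $\kappa=0$.

**Theorem 3.** *Let $\mathbf V$ be empty, and fix the law of $\mathbf X$, $\boldsymbol\beta$ and $\mathbf c$. Let $e_*$ be the infimum of $e(\mathbf c)$ over all $(\mathbf U,g,\varepsilon,C)$ satisfying (C1)–(C5).*

*a. $\frac89(1-\kappa)\le e_*\le\min\{\frac89,\,4(1-\kappa)\}$. In particular, $e_*>0$ if and only if $\kappa<1$.*

*b. If $\mathbf X$ is Gaussian, then $e_*=8/9$ when $\mathbf c^\top\boldsymbol\beta=0$, and $e_*=0$ otherwise.*

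Screening concerns coefficients that are nonzero but tend to zero, so it is not evident which side of this dichotomy applies. We answer this for one weak gene among independent Gaussian genes, with the laws of $\mathbf U$, $\varepsilon$ and $C$ held fixed. The signal is calibrated as in the uncensored analysis of Genovese et al. [2012]. Let $T_0=g(\mathbf U)+\varepsilon$ and $v_k=E\{R_k^2a(T_0)\}$.

**Theorem 4.** *Assume (C4)–(C6). In particular, $T=\beta_nX_1+T_0$, and $X_1,\dots,X_p$ are independent standard normal variables, independent of $(\mathbf U,\varepsilon,C)$. Let $p\to\infty$, $\log p=o(n)$ and $\beta_n=(2r\log p/n)^{1/2}$ with $r>0$ fixed. Let $\mathrm{rk}_k$ be the rank of gene 1 under (2) with adjustment $k$.*

*a. If $r>v_k$, then $P(\mathrm{rk}_k=1)\to1$.*

*b. If $r<v_k$, then $\log\mathrm{rk}_k/\log p\to1-r/v_k$ in probability. If also $\log n=o(\log p)$, gene 1 is discarded with probability tending to one.*

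*c. We have $v_1\le\frac98v_0$, and the constant is sharp. If $\varepsilon$ has a continuous law satisfying (6), then $v_1\le v_0$.*

When $\log n=o(\log p)$, the sample size needed to retain the gene is thus $2v_k\log p/\beta_n^2$ to first order. Adjustment can raise it by at most one eighth.

## 4 Examples

As in the theoretical example of Overgaard [2025], we place all censoring at one time. Let $C=t$ with probability $\pi<1$ and $C=\infty$ otherwise. Then

$$e(\mathbf c)=\frac{(1-\pi)\operatorname{Var}(\zeta R_0)+\pi\bar F(t)\operatorname{Var}(\zeta R_0\mid T>t)}{(1-\pi)\operatorname{Var}(\zeta R_1)+\pi\bar F(t)\operatorname{Var}(\zeta R_1\mid T>t)}. \tag{7}$$

As $\pi\to1$, this tends to the ratio of the conditional variances. Here and in the proofs, a discrete error stands for that error plus an independent uniform variable on $[-\nu,\nu]$. This makes $T$ continuous, and (7) converges to its unperturbed value as $\nu\to0$ whenever $t$ is not an atom.

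Below, $\mathbf V$ is empty and $\omega$ is an independent fair sign. In Examples 1–3, $\boldsymbol\beta=\mathbf 0$ and $\mathbf X$ is independent of $(U,\varepsilon)$. The limit of (7) is then $E(R_0^2\mid T>t)/E(R_1^2\mid T>t)$.

**Example 1 (the extremal case).** Let $\varepsilon=\pm1$ and $g(U)=\pm1/3$ be independent and symmetric, and let $t=-1$. Given $T>t$, the unadjusted residual takes the values $-2/3$, $2/3$ and $4/3$ with equal probability. Its mean square is $8/9$, while that of the adjusted residual is $1$.

**Example 2 (heteroscedastic errors).** Let $U$ be Bernoulli($\eta$), $\varepsilon=U\omega$, $g(U)=-\theta U$ with $0<\theta<1$, and $t=(1-\theta)/2$. On $\{T>t\}$ we have $R_1=1$ and $R_0=1-\theta+\theta\eta$, so the efficiency can be arbitrarily small. The assumption $E(\varepsilon\mid\mathbf X,\mathbf U)=0$ made by Xia et al. [2016] is therefore insufficient for any uniform bound.

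**Example 3 (linear adjustment).** Let $J$ be Bernoulli($\eta$), $U=J(1+\eta\omega)$, $g(U)=J(\omega-\theta)$, $\varepsilon=0$ and $t=(1-\theta)/2$. Suppose that $g$ is fitted by a straight line. As $\eta\to0$, the population least squares line tends to $-\theta u$. On $\{T>t\}$, the residual from this line tends to $1$ and the unadjusted residual tends to $1-\theta$. So linear adjustment can be arbitrarily less efficient than none, even with independent errors. This gives a new reason for modelling the covariates nonparametrically. (Lemma 7 supplies the limit laws in Examples 2 and 3.)

**Example 4 (an active gene with normal errors).** Let $X$ be Bernoulli($1/2$), $\beta>0$, $\zeta=2X-1$, $\varepsilon\sim N(0,1)$ and $t=\beta+s$. Let $g(U)=U$ be Bernoulli($\eta$), where $\eta P(\varepsilon>s-1)=(1-\eta)P(\varepsilon>s)$. Condition on $T>t$ and let $s\to\infty$. Then $X=0$ has probability $O(e^{-\beta s})$, $U$ is asymptotically a fair coin, and $T-t\to0$ in mean square. Hence $\zeta R_0=s-\eta+o(1)$ and $\zeta R_1=s-U+o(1)$ in mean square. The conditional variances tend to $0$ and $1/4$, so Theorem 2 does not extend to all contrasts.

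For comparison, suppose that we use only the orthogonality of $\zeta\varepsilon$ and $\zeta Z$ and the bounds $\operatorname{Var}(\psi)\le\sigma^2(\psi)\le\operatorname{Var}(\psi)/(1-\pi)$. Wielandt's inequality [Horn and Johnson, 2013, Section 7.4] then gives $e(\mathbf c)\ge1-\{\pi/(2-\pi)\}^2$. Table 1 compares this with (5).

| $\pi$ | 0.25 | 0.50 | 0.75 | 0.90 | 1 |
|---|---|---|---|---|---|
| Wielandt bound | 0.980 | 0.889 | 0.640 | 0.331 | 0 |
| Bound (5) | 0.996 | 0.980 | 0.947 | 0.916 | 0.889 |

Table 1: Lower bounds on the efficiency of adjustment for a null contrast.

## 5 Concluding Remarks

If the censoring distribution is known, the inverse probability weighted score $\delta a(T)\zeta R_k$ has variance $E\{\zeta^2R_k^2a(T)\}$. By (A.4) below, these variances obey (5) for every contrast. The unbounded loss in Theorem 3 thus comes from estimating the weights. Estimation never increases either variance, but it can benefit the reduced analysis far more.

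Our results are asymptotic, and the examples with unbounded loss use rare covariate categories and very large weights. Theorem 4 does not cover correlated genes. We do not know whether rank-based or Buckley–James estimators admit a constant like 8/9.

## Appendix: Conditions and Proofs

The conditions are as follows.

(C1) $C\in(-\infty,\infty]$ is independent of $(\mathbf X,\mathbf U,\varepsilon)$. The distribution function $F$ of $T$ is continuous, and $a(t)<\infty$ for $t<\tau$.

(C2) Given $\mathbf V$, the variables $\mathbf X$, $\mathbf U$ and $\varepsilon$ are mutually independent, with $E(\varepsilon\mid\mathbf V)=0$ and $E(\varepsilon^2\mid\mathbf V)>0$.

(C3) $\mathbf H$ is nonsingular and $E\{(1+\|\boldsymbol\xi\|^2)(1+\varepsilon^2+Z^2)a(T)\}<\infty$.

(C4) Each $\mathcal G_{kn}$ contains the constants and has an $L_2(P)$-orthonormal basis $\mathbf B$ with $\sup_{\mathbf u}\|\mathbf B(\mathbf u)\|^2\le M_n$, where $M_n=o(n^{1/2})$.

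(C5) In the supremum norm, $g$ is within $o(n^{-1/4})$ of $\mathcal G_{1n}$, $h$ is within $o(n^{-1/4})$ of $\mathcal G_{0n}$, and the components of $\mathbf m$ are within $o(n^{-1/4})$ of both.

(C6) $\mathbf V$ is empty and $T=\beta_nX_1+T_0$. The variables $X_1,\dots,X_p,\mathbf U,\varepsilon,C$ are independent, and $X_j\sim N(0,1)$. The function $g$ and the law of $(\mathbf U,\varepsilon,C)$ are fixed, $T_0$ is continuous, and $E\varepsilon=0<E\varepsilon^2$. For some $c_0>0$,
$$E\{(1+X_1^4)(1+\varepsilon^2+Z^2)\,a(T_0+c_0|X_1|)\}<\infty.$$

Conditions (C4) and (C5) hold for saturated models when $\mathbf U$ takes finitely many values. They also hold for additive cubic splines with order $n^{1/5}$ equally spaced knots, provided that $\mathbf U$ has a density bounded away from zero and infinity on a cube and that $g$, $h$ and $\mathbf m$ are additive with second order Sobolev components.

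Write $\mathcal S_n\psi=\sum_iw_i\psi(\mathbf X_i,\mathbf U_i,Y_i)$ and $\|\psi\|_a^2=E\{\psi^2a(T)\}$. Since $a(T)=1+\int I(T>t)\,da(t)$,

$$\sigma^2(\psi)=\|\psi\|_a^2-(E\psi)^2-\int_{t<\tau}\frac{[E\{\psi I(T>t)\}]^2}{\bar F(t)}\,da(t)\le\|\psi\|_a^2. \tag{A.1}$$

The first lemma is the source of the constant 8/9.

**Lemma 5.** *Let $\varepsilon$ and $Z$ be independent, with mean zero and finite variances. Let $0\le\pi\le1$ and $\rho=\pi/(4-\pi)$. Let $b$ be a nondecreasing function of $\varepsilon+Z$ with values in $[1-\pi,1]$. Then*

$$E(\varepsilon Zb)\ge-\rho\{E(\varepsilon^2b)E(Z^2b)\}^{1/2}, \tag{A.2}$$

*and consequently $E\{(\varepsilon+Z)^2b\}\ge(1-\rho^2)E(\varepsilon^2b)$.*

*Proof.* The consequence follows by completing the square.

Each expectation in (A.2) is linear in $b$ and in each of the two laws. By the Cauchy–Schwarz inequality, (A.2) is therefore preserved under mixtures. Every mean zero law is a mixture of mean zero laws on at most two points, as in Skorokhod's embedding; see Pinelis [2009]. Also $b=\int_0^1\{1-\pi I(1-b>\pi s)\}\,ds$.

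So we may take $b=1-\pi I_D$, where $D$ is the event that $\varepsilon+Z$ lies in a lower half-line, possibly empty or the whole line. We may also assume that $\pi>0$ and that $\varepsilon$ and $Z$ each take exactly two values, the other cases being trivial. Let the negative values be $-u_1$ and $-u_2$, with probabilities $q_1$ and $q_2$.

The event $D$ is a lower set in a $2\times2$ grid, which leaves six cases. If $D$ is empty, the whole grid, $\{\varepsilon<0\}$ or $\{Z<0\}$, then $E(\varepsilon Zb)=0$. If $D$ is the complement of $\{\varepsilon>0,Z>0\}$, then $E(\varepsilon Zb)>0$.

It remains to treat $D=\{\varepsilon<0,Z<0\}$. With $x=q_2(1-q_1)$ and $y=q_1(1-q_2)$,

$$E(\varepsilon^2b)=\frac{u_1^2q_1(1-\pi x)}{1-q_1},\qquad E(Z^2b)=\frac{u_2^2q_2(1-\pi y)}{1-q_2},\qquad E(\varepsilon Zb)=-\pi u_1u_2q_1q_2.$$

The Cauchy–Schwarz inequality gives $\sqrt x+\sqrt y\le1$. Hence $z=\sqrt{xy}$ satisfies $z\le1/4$ and $x+y\le1-2z$. Therefore

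$$\frac{E(\varepsilon^2b)E(Z^2b)}{\{E(\varepsilon Zb)\}^2}=\frac{(1-\pi x)(1-\pi y)}{\pi^2xy}\ge\frac{1-\pi}{\pi^2z^2}+\frac2{\pi z}+1\ge\frac{(4-\pi)^2}{\pi^2}.\qquad\square$$

The next lemma controls Kaplan–Meier integrals. It adapts the martingale method of Gill [1983] and Akritas [2000] to integrands that involve covariates.

**Lemma 6.** *Assume (C1) and let $K>1$. There is an event $\Omega_n$, not depending on $\psi$, with $P(\Omega_n^c)\le K^{-1}+(eK+1)e^{-K}$, on which $nw_i\le K^2\delta_ia(T_i)$ for all $i$, and such that*

$$E\{(\mathcal S_n\psi-E\psi)^2I_{\Omega_n}\}\le4K^3\|\psi\|_a^2/n. \tag{A.3}$$

*For a fixed model and fixed $\psi$, we have $\mathcal S_n\psi\to E\psi$ in probability if $E|\psi|<\infty$, and $\sqrt n(\mathcal S_n\psi-E\psi)\to N(0,\sigma^2(\psi))$ in distribution if $\|\psi\|_a<\infty$.*

*Proof.* Let $Y_{(n)}=\max_iY_i$ and $\bar H(t)=P(Y>t)$, and note that $P(Y\ge t)=\bar F(t)/a(t)$. Define $\Omega_n$ by

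$$\hat S_n(t)\le K\bar F(t)\ \text{ and }\ N_n(t)\ge\frac{n\bar F(t)}{Ka(t)}\ \text{ for all }t\le Y_{(n)},\qquad \bar H(Y_{(n)})\le K/n.$$

The first two requirements fail with probabilities at most $1/K$ and $eKe^{-K}$ [Gill, 1983, Lemmas 2.6 and 2.7]. The third fails with probability at most $(1-K/n)_+^n\le e^{-K}$. The bound on $w_i$ is immediate.

Put $\gamma(t)=E\{\psi I(T>t)\}$, $\mu=\gamma/\bar F$, $\bar\psi(t)=E(\psi\mid T=t)$ and $d\Lambda=dF/\bar F$. Then $d\mu=(\mu-\bar\psi)\,d\Lambda$. Integrating $\hat S_n\mu$ by parts gives

$$\mathcal S_n\psi-E\psi=\mathcal M_n-\hat S_n(Y_{(n)})\mu(Y_{(n)}),$$

$$\mathcal M_n=\sum_iw_i\{\psi_i-\mu(Y_i)\}-\int_{-\infty}^{Y_{(n)}}\hat S_n(t-)\{\bar\psi(t)-\mu(t)\}\,d\Lambda(t).$$

Use the filtration that records failures and censorings as they occur, and reveals a subject's covariates only at an observed failure. The marked point process of failures has compensator $N_n(t)P(d\mathbf x,d\mathbf u\mid T=t)\,d\Lambda(t)$. So $\mathcal M_n$ is the integral of the predictable function $\hat S_n(t-)\{\psi-\mu(t)\}/N_n(t)$ against the compensated process. Its predictable variation is

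$$\int_{-\infty}^{Y_{(n)}}\frac{\hat S_n(t-)^2}{N_n(t)}E[\{\psi-\mu(t)\}^2\mid T=t]\,d\Lambda(t).$$

We have $d(\gamma^2/\bar F)=(\mu^2-2\mu\bar\psi)\,dF$, and $\gamma^2/\bar F\le E\{\psi^2I(T>t)\}\to0$ as $t\uparrow\tau$. This yields the identity of Efron and Johnstone [1990],

$$E[\{\psi-\mu(T)\}^2I(T>t)]=\bar F(t)\operatorname{Var}(\psi\mid T>t).$$

It follows that $E[\{\psi-\mu(T)\}^2a(T)]=\sigma^2(\psi)$.

Now multiply the integrand of $\mathcal M_n$ by the predictable indicator of $\{\hat S_n(t-)\le K\bar F(t),\ N_n(t)\ge n\bar F(t)/(Ka(t))\}$. This changes nothing on $\Omega_n$ and bounds the predictable variation by $K^3\sigma^2(\psi)/n$. For the remainder,

$$\gamma(t)^2\le\|\psi\|_a^2\,E\{I(T>t)/a(T)\}\le\|\psi\|_a^2\bar H(t).$$

So $\{\hat S_n(Y_{(n)})\mu(Y_{(n)})\}^2\le K^3\|\psi\|_a^2/n$ on $\Omega_n$. Together with (A.1), this proves (A.3).

Suppose next that $\psi$ is bounded and vanishes for $T>t_0$, where $t_0<\tau$. Applying (A.3) to the indicators $I(T\le s)$ and using monotonicity shows that $\hat S_n\to\bar F$ uniformly on $(-\infty,t_0]$ in probability. Also $N_n/n\to\bar F/a$ uniformly. The predictable variation of $\sqrt n\mathcal M_n$ thus tends to $\sigma^2(\psi)$, and its integrand is uniformly $O_p(n^{-1/2})$. The remainder vanishes with probability tending to one, so the martingale central limit theorem gives the stated limit.

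General $\psi$ are handled by truncation. For the normal limit use (A.3) and the fact that $\sigma$ is a seminorm dominated by $\|\cdot\|_a$. For convergence in probability use $E(\mathcal S_n|\psi|\,I_{\Omega_n})\le K^2E|\psi|$. $\square$

**Lemma 7.** *Assume (C1), and let $\mathcal G_n$ satisfy (C4). Suppose that $T=\mathbf X^\top\boldsymbol\beta+f(\mathbf U)+R$ and $\mathbf X=\mathbf m(\mathbf U)+\boldsymbol\xi$, where $E(\boldsymbol\xi\mid\mathbf U)=\mathbf 0$ and $R$ is orthogonal to $\boldsymbol\xi$, $\mathbf m$ and every $\mathcal G_n$. Suppose that $f$ and the components of $\mathbf m$ are uniformly within $o(n^{-1/4})$ of $\mathcal G_n$, that $\mathbf H$ is nonsingular, and that $E\{(1+\|\boldsymbol\xi\|^2)(1+R^2)a(T)\}<\infty$. Then the estimator (3) satisfies $\sqrt n\,\mathbf c^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)\to N(0,\sigma^2(\zeta R))$.*

*Proof.* Let $\langle\phi,\phi'\rangle=\mathcal S_n(\phi\phi')$, with seminorm $\|\cdot\|_n$, and let $\Pi$ be the corresponding projection onto $\mathcal G_n$. Summing (A.3) over coordinates gives

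$$\|\mathcal S_n(\mathbf B\mathbf B^\top)-\mathbf I\|_F^2=O_p(M_n^2/n),\qquad \|\mathcal S_n(\mathbf B\xi_j)\|^2+\|\mathcal S_n(\mathbf BR)\|^2=O_p(M_n/n).$$

Hence $\|\Pi\xi_j\|_n$ and $\|\Pi R\|_n$ are $o_p(n^{-1/4})$. Let $d_j$ and $d_0$ be the approximation errors of $m_j$ and $f$. Since $\sum_iw_i\le1$, their $\|\cdot\|_n$ norms are $o(n^{-1/4})$. Therefore

$$\begin{aligned}\langle(1-\Pi)X_j,(1-\Pi)(f+R)\rangle&=\langle\xi_j+d_j,R+d_0\rangle-\langle\Pi(\xi_j+d_j),\Pi(R+d_0)\rangle\\&=\mathcal S_n(\xi_jR)+o_p(n^{-1/2}).\end{aligned}$$

In the last step we applied (A.3) to $\xi_jd_0$ and $d_jR$, which have mean zero and $\|\cdot\|_a$ norms tending to zero. Similarly $\langle(1-\Pi)X_j,(1-\Pi)X_l\rangle\to H_{jl}$ in probability. The normal equations give $\mathbf c^\top(\hat{\boldsymbol\beta}-\boldsymbol\beta)=\mathcal S_n(\zeta R)+o_p(n^{-1/2})$, and Lemma 6 applies. $\square$

**Proof of Theorem 1.** Part a is Lemma 7 with $(f,R)=(g,R_1)$ or $(h,R_0)$.

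For part b, let $\rho=\pi/(4-\pi)$. Given $(\mathbf X,\mathbf V)$, the variables $\varepsilon$ and $Z$ are independent and centered, and $T$ equals $\varepsilon+Z$ plus a constant. If $\pi<1$, apply Lemma 5 conditionally with $b=\min\{(1-\pi)a(T),1\}$, which equals $(1-\pi)a(T)$ almost surely. If $\pi=1$, apply it with $b=\min\{a(T)/K,1\}$, multiply by $K$ and let $K\to\infty$. Multiplying by $\zeta^2$ and taking expectations gives, for every contrast,

$$\|\zeta R_0\|_a^2\ge(1-\rho^2)\|\zeta R_1\|_a^2. \tag{A.4}$$

For a null contrast, (C2) gives $E(\zeta\mid\mathbf U,\varepsilon,\mathbf X^\top\boldsymbol\beta)=0$. The subtracted terms in (A.1) then vanish, so $\sigma^2(\zeta R_k)=\|\zeta R_k\|_a^2$. This proves (5).

For part c, take $g=0$ if $\pi=0$. Otherwise let $\varepsilon=\ell\omega_1$ and $g(U)=\ell\rho\omega_2$, where $\omega_1$ and $U=\omega_2$ are independent fair signs. Use the censoring of Section 4 with $t=-\ell$. Let $\ell\to\infty$, avoiding the countably many values for which $t$ is an atom of $T$. Then $I(T>t)\to1-I(\omega_1=\omega_2=-1)$, and this limit is independent of $\zeta$. Since $\pi/4=\rho/(1+\rho)$, dominated convergence in (7) gives

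$$e(\mathbf c)\to\frac{1+\rho^2-\pi(1+\rho)^2/4}{1-\pi/4}=1-\rho^2.\qquad\square$$

**Proof of Theorem 2.** Define

$$D_t(z)=E[\{(\varepsilon+z)^2-\varepsilon^2\}I(\varepsilon+z>t)]-2zE\{\varepsilon I(\varepsilon>t)\}.$$

For a centered $Z$ independent of $\varepsilon$, we have $ED_t(Z)=E\{(R_0^2-R_1^2)I(\varepsilon+Z>t)\}$. If $z<0$, then $D_t(z)=|z|\Psi(t,t-z)$. If $z>0$, then

$$D_t(z)=z\big[zP(\varepsilon>t-z)+2E\{\varepsilon I(t-z<\varepsilon\le t)\}\big]\ge z\Psi(t-z,t). \tag{A.5}$$

So (6) implies $D_t\ge0$ for all $t$. Condition on $(\mathbf X,\mathbf V)$ and use $a(T)=1+\int I(T>t)\,da(t)$. This gives $\|\zeta R_0\|_a^2\ge\|\zeta R_1\|_a^2$, which proves sufficiency.

Conversely, suppose that $\Psi(s,t)<0$. Take $\mathbf V$ empty and $\boldsymbol\beta=\mathbf 0$. Let $g(U)=Z$ equal $-(t-s)$ with probability $\eta$, and $(t-s)\eta/(1-\eta)$ otherwise. By (A.5) and continuity of the error law, $D_s(z)=o(z)$ as $z\downarrow0$. Hence

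$$ED_s(Z)=\eta(t-s)\Psi(s,t)+o(\eta),$$

which is negative for small $\eta$. With censoring at time $s$ as in Section 4,

$$\sigma^2(\zeta R_0)-\sigma^2(\zeta R_1)=E\zeta^2\Big\{EZ^2+\frac\pi{1-\pi}ED_s(Z)\Big\}.$$

This is negative for $\pi$ near one, and part a follows.

For part b, let $f_\varepsilon$ be the density. Condition (6) is scale invariant and is trivial for $s\ge0$, so let $s=-u<0$. If $f_\varepsilon$ is nonincreasing on $(x,u)$ with $0\le x<u$, Chebyshev's integral inequality gives

$$2\int_x^uyf_\varepsilon(y)\,dy\le(u+x)P(x<\varepsilon<u). \tag{A.6}$$

*Symmetric unimodal laws.* For $t\ge u$, both terms of $\Psi(-u,t)$ are nonnegative. For $x=|t|<u$, symmetry and (A.6) give

$$\Psi(-u,t)\ge(u+t)P(\varepsilon>t)-(u+x)P(x<\varepsilon<u).$$

This is nonnegative if $t\ge0$. If $t<0$, it is nonnegative because unimodality gives

$$P(\varepsilon>t)\ge P(-x<\varepsilon<u)\ge\frac{u+x}{u-x}P(x<\varepsilon<u).$$

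*The extreme value law.* Here $P(\varepsilon>y)=\exp(-e^{y-\gamma_0})$, where Euler's constant $\gamma_0$ is also the mode. The function

$$\log f_\varepsilon(y)-\log f_\varepsilon(-y)=2y-2e^{-\gamma_0}\sinh y$$

changes sign once on $(0,\infty)$, from positive to negative. Since $E\varepsilon=0$, it follows that $\int_{-u}^uyf_\varepsilon(y)\,dy\ge0$. This settles $t\ge u$.

As $\Psi(-u,-u)=0$, it remains to check local minima $t\in(-u,u)$. We have

$$\partial_t\Psi(-u,t)=P(\varepsilon>t)\{1-(u-t)e^{t-\gamma_0}\}.$$

At a local minimum, $(u-t)e^{t-\gamma_0}$ equals one and has a nonpositive derivative. Thus $u-t\le1$, and so $t\ge\gamma_0$. The density is then decreasing on $(t,u)$, and (A.6) gives

$$\Psi(-u,t)\ge(u+t)P(\varepsilon>t)-2\int_t^uyf_\varepsilon(y)\,dy\ge0.$$

*The exponential law.* If $\varepsilon+1$ is standard exponential, then $\Psi(-1,-1+x)=-x+o(x)$ as $x\downarrow0$. $\square$

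**Proof of Theorem 3.** Given $(\mathbf U,\varepsilon)$, the event $\{T>t\}$ is an upper level set of $L$. The definition of $\kappa$, followed by the Cauchy–Schwarz inequality, gives

$$[E\{\zeta R_0I(T>t)\}]^2\le\kappa\,E\{\zeta^2R_0^2I(T>t)\}\,\bar F(t).$$

By (A.1) and (A.4),

$$\sigma^2(\zeta R_0)\ge(1-\kappa)\|\zeta R_0\|_a^2\ge\tfrac89(1-\kappa)\,\sigma^2(\zeta R_1).$$

This is the lower bound. Theorem 1c gives $e_*\le8/9$.

For the other upper bound we may assume $\kappa>0$. Choose $t_0$, not an atom of $L$, at which the ratio defining $\kappa$ has a value $\kappa_0>0$. By right continuity, $\kappa_0$ can be arbitrarily close to $\kappa$. Let $J_1$ and $U=J_2$ be independent Bernoulli($\eta$) variables, and set

$$\varepsilon=\ell(J_1-\eta),\qquad g(U)=\ell(J_2-\eta),\qquad t=t_0+\ell(1-2\eta).$$

Then $T>t$ means $L>t_0+\ell(1-J_1-J_2)$. As $\ell\to\infty$, with $t_0\pm\ell$ avoiding the atoms of $L$, the indicator of this event tends to

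$$I(J_1+J_2=1,\ L>t_0)+I(J_1+J_2=2).$$

Now let $\eta\to0$, so that the second event becomes negligible relative to the first. The conditional first and second moments of $\zeta R_0/\ell$ and $\zeta R_1/\ell$ converge to those of $\zeta'$ and $\zeta'J$. Here $\zeta'$ has the law of $\zeta$ given $L>t_0$, and $J$ is an independent Bernoulli($1/2$) variable. For each $\ell$ and $\eta$, the limit of (7) as $\pi\to1$ is an upper bound for $e_*$. Hence

$$e_*\le\frac{\operatorname{Var}(\zeta')}{\operatorname{Var}(\zeta'J)}=\frac{1-\kappa_0}{1/2-\kappa_0/4}\le4(1-\kappa_0).$$

For part b, note that $\operatorname{Cov}(\zeta,L)=\mathbf c^\top\boldsymbol\beta$. If this is zero, then $\kappa=0$. Otherwise $|E(\zeta\mid L>t)|\to\infty$ as $t\to\infty$, while $\operatorname{Var}(\zeta\mid L>t)$ stays bounded. So $\kappa=1$. $\square$

**Proof of Theorem 4.** The inequalities in part c follow from Lemma 5 as in (A.4), and from the sufficiency argument for Theorem 2. Sharpness follows from Example 1, which satisfies (C6).

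For parts a and b, fix $k$ and write $R=R_k$ and $v=v_k$. The constants in Lemma 6 do not depend on the model, and (C6) bounds the required $\|\cdot\|_a$ norms once $\beta_n\le c_0$. So (A.3) can be used although the law of $T$ varies with $n$.

*Step 1: the active gene.* In the notation of Lemma 7, uncensored subjects have

$$Y^*=\beta_nX_1+R+\Delta,\qquad \Delta=d_0-\Pi(\beta_nX_1+R+d_0).$$

As in that lemma, the projections of $X_1$, $R$ and $d_0$ have norms $o_p(n^{-1/4})$, and $\mathcal S_n(\mathbf B\mathbf B^\top)-\mathbf I\to\mathbf 0$. Hence $\|\Delta\|_\infty=o_p(M_n^{1/2}n^{-1/4})=o_p(1)$. By (A.3), $\|X_1\|_n^2\to1$ and $\langle X_1,R+d_0\rangle=O_p(n^{-1/2})$. Since $\langle X_1,\Pi\phi\rangle=\langle\Pi X_1,\Pi\phi\rangle$,

$$\hat\beta_1^*=\beta_n+O_p(n^{-1/2})=\beta_n\{1+o_p(1)\}. \tag{A.7}$$

*Step 2: the noise level.* Let $\tau_0$ be the upper endpoint of $T_0$, and put

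$$Q_n(t)=n\sum_iw_i^2Y_i^{*2}I(Y_i\le t),\qquad Q(t)=E\{R^2a(T_0)I(T_0\le t)\}.$$

Lemma 6 gives $\sum_iw_i\to1$ and $n\sum_iw_i^2=O_p(1)$. So $\Delta$ changes $Q_n(t)^{1/2}$ by $o_p(1)$.

The distribution function of $T$ converges uniformly to that of $T_0$. Thus, for $t<\tau_0$, the uniform convergence argument in Lemma 6 gives $\max_{Y_i\le t}|nw_i-\delta_ia(Y_i)|\to0$ in probability. The weak law for dominated arrays now yields $Q_n(t)\to Q(t)$ in probability. For the tail,

$$E\Big\{I_{\Omega_n}\,n\sum_iw_i^2(R_i+\beta_nX_{i1})^2I(Y_i>t)\Big\}\le K^4E\{(R+\beta_nX_1)^2a(T)I(T>t)\}.$$

By dominated convergence, the right side tends to $K^4\{v-Q(t)\}$, which vanishes as $t\uparrow\tau_0$. Hence $Q_n(\infty)\to v$ in probability.

*Step 3: an inactive gene.* Condition on all data other than genes $2,\dots,p$. The statistics $\hat\beta_j^*$, $j\ge2$, are then independent copies of $A/D$, where

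$$A=\sum_iw_iY_i^*G_i,\qquad D=\sum_iw_iG_i^2,$$

and $\mathbf G$ is a standard normal vector. Let $q_n(x)$ be the conditional probability that $|A/D|\ge x\beta_n$. We claim that, for fixed $x>0$,

$$\log q_n(x)/\log p\to-x^2r/v\quad\text{in probability}. \tag{A.8}$$

Fix $0<\eta<1/2$. Lemma 1 of Laurent and Massart [2000] gives

$$P\Big(D\le\sum_iw_i-\eta\Big)\le\exp\Big\{-\eta^2\Big/\Big(4\sum_iw_i^2\Big)\Big\}.$$

By Step 2 and $\log p=o(n)$, this is smaller than any fixed power of $p$ with probability tending to one. Since $A\sim N(0,Q_n(\infty)/n)$,

$$P\{|A|\ge(1-2\eta)x\beta_n\}\le2p^{-(1-2\eta)^2x^2r/Q_n(\infty)}.$$

Letting $\eta\to0$ proves the upper bound in (A.8).

For the lower bound, fix $t<\tau_0$ with $Q(t)>0$. Let $\mathbf z$ be the unit vector proportional to $(w_iY_i^*I(Y_i\le t))_i$. Write $\mathbf G=W\mathbf z+\mathbf G^\perp$, where $W$ is standard normal and independent of $\mathbf G^\perp$. Then

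$$A=W\{Q_n(t)/n\}^{1/2}+A^\perp,\qquad D^{1/2}\le|W|\max_{Y_i\le t}w_i^{1/2}+(D^\perp)^{1/2},$$

where $A^\perp$ is linear in $\mathbf G^\perp$ and $D^\perp=\sum_iw_i(G_i^\perp)^2$ has mean at most one. Markov's inequality and symmetry give

$$P(A^\perp\ge0,\ D^\perp\le1+\eta)\ge\eta/(2+2\eta).$$

Intersect this event with the independent event $y_n\le W\le y_n+1$, where $y_n=(1+2\eta)x\{2r\log p/Q_n(t)\}^{1/2}$. Then $A\ge(1+2\eta)x\beta_n$. Also $(y_n+1)^2\max_{Y_i\le t}w_i=O_p(\log p/n)$. So, with probability tending to one, $D\le1+2\eta$ throughout the intersection. It follows that

$$q_n(x)\ge p^{-(1+2\eta)^2x^2r/Q(t)+o_p(1)}.$$

Letting $\eta\to0$ and $t\uparrow\tau_0$ proves (A.8).

*Step 4: counting.* Let $B_n(x)$ be the number of $j\ge2$ with $|\hat\beta_j^*|\ge x\beta_n$. It is conditionally binomial with parameters $p-1$ and $q_n(x)$. If $x^2r>v$, then (A.8) gives $P\{B_n(x)=0\}\to1$. If $x^2r<v$, Chebyshev's inequality gives $B_n(x)=p^{1-x^2r/v+o_p(1)}$. By (A.7), for each $\eta\in(0,1)$,

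$$1+B_n(1+\eta)\le\mathrm{rk}_k\le1+B_n(1-\eta)$$

with probability tending to one. Parts a and b follow by taking $\eta$ small. $\square$
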